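# THE NUMBER OF CHOLESKY FACTORIZATIONS IN AN INDEFINITE DOGLEG STEP, WITH AND WITHOUT LANCZOS RESTARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indefinite dogleg algorithm of Shultz, Schnabel and Byrd alternates attempted Cholesky factorizations of a shifted $n\times n$ Hessian with Lanczos calls that stop at a relative residual $\rho$. Each shift is $K$ times the magnitude of the last Ritz value, and each call restarts from the vector left by the failed factorization. At most $n$ calls occur, and two or three were hoped for. We determine the worst case in exact arithmetic, for fixed $\rho$ and $K\ge(1+\rho)/(1-\rho)$. It is linear in $n$, even if the variables are randomly reordered before every factorization. Adding a small random vector at each restart lowers the worst expected number of calls to $(\frac12+o(1))\log_K n$. If one randomly started Lanczos run is continued instead, that number is $\sqrt{\log_K n}+O(1)$. The last result rests on an inequality that limits how often the Lanczos algorithm can appear to converge to a wrong eigenvalue.

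**1. Introduction.** This paper concerns the cost of one step of a trust region algorithm at a point where the Hessian $B$ has smallest eigenvalue $\lambda_1<0$. The indefinite dogleg step of Shultz, Schnabel and Byrd [1985] uses a shift $\alpha$, a factorization of $B+\alpha I$, and a unit vector $q$, where

$$-\lambda_1<\alpha\le -K\lambda_1,\qquad q^TBq\le\lambda_1/K \tag{1.1}$$

for a constant $K>1$. In their §6 these are found by a loop. The Lanczos algorithm estimates $\lambda_1$ to about one digit, a Cholesky factorization checks the estimate, and a failed factorization supplies the next starting vector. They show that the loop makes at most $n$ Lanczos calls, and express the hope that two or three suffice in practice. We ask how many calls can really occur, and whether the vector supplied by the failed factorization is worth using.

In the first part of the paper we ignore that vector and continue a single randomly started Lanczos run. We find the worst expected number of calls to within an additive constant. It grows like $\sqrt{\log n}$, however ill conditioned $B$ may be. For $\rho=0.1$, $K=2$ and $n\le 50{,}000$, more than three calls occur with probability below one percent, for every $B$.

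In the second part we show that restarting from the Cholesky vector has a much larger worst case. It is of order $\log n$ if a small random vector is added, and of order $n$ otherwise. The linear bound persists for all but an exponentially small fraction of the orderings of the variables.

Byrd, Schnabel and Shultz [1988] tested the step numerically, but we know of no later worst-case analysis of the loop. The false convergence of an extreme Ritz value, called misconvergence, was studied by Parlett, Simon and Stringer [1982], and Scott [1979] constructed bad starting vectors. Kuczyński and Woźniakowski [1992] bounded the error after a given number of steps from a random start. Their bound is relative to the spread of the spectrum, and is used in optimization by, among others, Royer, O'Neill and Wright [2020].

The work closest to our upper bound is that of van Dorsselaer, Hochstenbach and van der Vorst [2000]. They obtain probabilistic eigenvalue bounds from the growth of the Lanczos polynomials at a single step. We use the same mechanism, and show that the effects of successive misconvergences multiply. Moré and Sorensen [1979] and Forsgren, Gill and Murray [1995] follow a different route. They extract negative curvature from one pivoted factorization, with constants that depend on $n$.

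In §2 we define the loop and state the main theorem. Its three parts are proved in §§3, 4 and 5. In §6 we return to the minimization algorithm.

Arithmetic is exact throughout, $n\ge3$, and our notation is as follows:

$\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$th coordinate vector.

$A\preceq A'$ means that $A'-A$ is positive semi-definite.

$\sigma_m$ is the smallest Ritz value at Lanczos step $m$.

$\delta_m=\|Bv-\sigma_mv\|$, where $v$ is the corresponding unit Ritz vector.

$[\sigma_m-\delta_m,\sigma_m+\delta_m]$ is the *residual interval*. It contains an eigenvalue of $B$.

**2. The Lanczos–Cholesky loop and its cost.** An attempted Cholesky factorization of a matrix that is not positive definite stops at the first $k$ for which the leading $k\times k$ block is not positive definite. It returns the *breakdown vector* $z$, which minimizes the quadratic form subject to $z_k=1$ and $z_i=0$ for $i>k$. The minimum is the $k$th pivot, and is nonpositive.

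Fix $\rho\in(0,1)$ and $\bar\rho\ge2\rho/(1-\rho)$, and let $K=1+\bar\rho$. Let $B$ be symmetric with $\lambda_1<0$.

ALGORITHM 2.1.

(0) Set $\alpha=0$.

(1) Attempt to factor $B+\alpha I$. On success, stop. Otherwise let $z$ be the breakdown vector.

(2) Run the Lanczos algorithm on $B$ to the first step $m$ at which

$$\sigma_m\le-\alpha\quad\text{and}\quad\delta_m<\rho|\sigma_m|. \tag{2.1}$$

(3) Set $\alpha=K|\sigma_m|$, let $q$ be the Ritz vector, and go to (1).

We consider three ways to carry out step (2).

*Strategy R.* Restart from $z$.

*Strategy P.* Restart from $z/\|z\|+\gamma\xi$. Here $\gamma\in(0,\rho/4]$ is fixed, and $\xi$ is a new uniformly random unit vector each time.

*Strategy C.* Start once from a uniformly random unit vector, and afterwards continue the same run.

Strategy R is the loop of Shultz, Schnabel and Byrd, as entered when the previous Hessian was positive definite. Under it a step satisfying (2.1) exists unless $\alpha=0$ and $Bz=0$, a case that does not arise below. Under P and C such a step exists almost surely, since the last Lanczos step has $\sigma_m=\lambda_1$ and $\delta_m=0$.

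A *call* is an execution of step (2). We denote the number of calls by $N$, so $N+1$ factorizations are attempted. Successive calls increase $|\sigma_m|$ by a factor of at least $K\ge(1+\rho)/(1-\rho)$. Their residual intervals are therefore disjoint, which gives the known bound $N\le n$.

Let $J_n$ be the largest integer $J\ge0$ such that

$$(\bar\rho/\rho)^{2J}K^{J(J-1)}\le n.$$

For fixed $\rho$ and $K$ we have $J_n=\sqrt{\log_Kn}+O(1)$. Suprema below are over symmetric $n\times n$ matrices with $\lambda_1<0$.

THEOREM 2.2.

I. *Under Strategy C, for every $B$ and every $J\ge1$,*

$$\Pr(N>J)\le\sqrt{\frac{2n}{\pi}}\;t_J,\qquad t_J=\prod_{l=1}^J\frac{\rho\,(1+\rho/\bar\rho)}{K^l-1+\rho}. \tag{2.2}$$

*Moreover, there is a constant $C$ depending only on $K$ such that*

$$J_n-C\le\sup_B\mathbb E N\le J_n+3.$$

II. *Under Strategy P, with $\rho,K,\gamma$ fixed and the variables in their natural order, $\sup_B\mathbb EN=(\frac12+o(1))\log_Kn$.*

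III. *Under Strategy R with the natural order, $N=n$ is attained. Furthermore, there is $c_0>0$, depending only on $\rho$, with the following property. For all large $n$ there are a matrix $B$ and a set containing a fraction at least $1-e^{-c_0n}$ of all orderings, such that $N\ge c_0n$ whenever each attempted factorization uses an ordering from that set.*

By part III, the expected number of calls can be linear in $n$ whether one random ordering is used throughout or a new one is drawn for each attempt.

**3. Repeated misconvergence of a single Lanczos run.** We first recall some standard facts; see Parlett [1980] and Golub and Meurant [2010]. The *spectral measure* $\nu$ of a starting vector $b$ gives each eigenvalue the squared norm of the projection of $b$ on its eigenspace. There are as many Lanczos steps as $\nu$ has atoms. Write $\|p\|_\nu^2=\int p^2\,d\nu$.

Let $\pi_m$ be the monic orthogonal polynomial of degree $m$ for $\nu$. It has least norm among monic polynomials of that degree, and its zeros are the Ritz values. The numbers $\sigma_m$ decrease strictly, and

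$$\sigma_m=\min_{\deg p<m}\frac{\int xp^2\,d\nu}{\int p^2\,d\nu},\qquad \delta_m=\frac{\|\pi_m\|_\nu}{\|\varphi_m\|_\nu},\qquad\text{where }\varphi_m(x)=\frac{\pi_m(x)}{x-\sigma_m}. \tag{3.1}$$

The *Gauss rule* of step $m$ is a positive measure on the zeros of $\pi_m$ that agrees with $\nu$ on polynomials of degree at most $2m-1$.

The following lemma says that each misconvergence requires the starting vector to be smaller, by a further factor, along the eigenvector that was missed.

LEMMA 3.1. *Let $\|b\|=1$, and let $m_1<\dots<m_J$ be steps whose residual intervals are pairwise disjoint. Abbreviate $\sigma_{m_j},\delta_{m_j}$ to $\sigma_j,\delta_j$. Let $u$ be a unit eigenvector with eigenvalue $\lambda<\sigma_J$, and put $\sigma_{J+1}=\lambda$. Then*

$$|u^Tb|\le\prod_{j=1}^J\left(1+\frac{\delta_j}{\sigma_j-\sigma_{j+1}}\right)\frac{\delta_j}{\sigma_j+\delta_j-\lambda}. \tag{3.2}$$

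*Proof.* Abbreviate $\pi_{m_j}$ and $\varphi_{m_j}$ in the same way, and let $r_j=\sigma_j+\delta_j$. Let $\omega_j$ be the weight of $\sigma_j$ in the Gauss rule of step $m_j$, and put $\omega_{J+1}=(u^Tb)^2$.

That rule integrates $\varphi_j^2$ exactly, so $\|\varphi_j\|_\nu^2=\omega_j\varphi_j(\sigma_j)^2$. Now integrate $\pi_j^2$ by the rule of step $m_{j+1}$, or by $\nu$ itself if $j=J$, and keep one term. This gives

$$\omega_{j+1}(\sigma_j-\sigma_{j+1})^2\varphi_j(\sigma_{j+1})^2\le\|\pi_j\|_\nu^2=\delta_j^2\,\omega_j\,\varphi_j(\sigma_j)^2. \tag{3.3}$$

Next we use the persistence of Ritz values (cf. Paige [1980]). Let $i<j$. By (3.1), the rule of step $m_j$ gives $((x-\sigma_i)^2-\delta_i^2)\varphi_i^2$ the integral zero, and it gives $\varphi_i^2$ a positive integral. Hence it has a node in the $i$th residual interval. By disjointness these $j-1$ nodes differ from each other and from $\sigma_j$, so they are distinct zeros of $\varphi_j$.

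Every zero $x$ of $\varphi_j$ exceeds $\sigma_j$. For $x>\sigma_j$ the ratio $(x-\sigma_{j+1})/(x-\sigma_j)$ exceeds 1 and decreases in $x$. Therefore

$$\frac{\varphi_j(\sigma_{j+1})}{\varphi_j(\sigma_j)}\ge\prod_{i<j}\frac{r_i-\sigma_{j+1}}{r_i-\sigma_j}.$$

With (3.3) this yields

$$\sqrt{\frac{\omega_{j+1}}{\omega_j}}\le\frac{\delta_j}{\sigma_j-\sigma_{j+1}}\prod_{i<j}\frac{r_i-\sigma_j}{r_i-\sigma_{j+1}}.$$

Multiply over $j=1,\dots,J$. For fixed $i$, the factors containing $r_i$ telescope to $(r_i-\sigma_{i+1})/(r_i-\lambda)$. Since $\omega_1\le1$, we obtain (3.2). □

If $\lambda$ lies to the left of all the intervals, the $j$th factor in (3.2) is at most the length of the $j$th interval divided by the distance from $\lambda$ to its far end.

*Proof of I, upper bounds.* Suppose $N>J$, and apply Lemma 3.1 to the steps that end the first $J$ calls, with $\lambda=\lambda_1$. The factorization after call $J$ failed, so $|\lambda_1|\ge K|\sigma_J|$. Thus for $j\le J$,

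$$\delta_j<\rho|\sigma_j|,\qquad\sigma_j-\sigma_{j+1}\ge\bar\rho|\sigma_j|,\qquad\sigma_j-\lambda_1\ge(K^{J+1-j}-1)|\sigma_j|.$$

Hence $|u^Tb|\le t_J$. For $n\ge3$ the density of $u^Tb$ is at most

$$\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\le\sqrt{\frac n{2\pi}}, \tag{3.4}$$

which proves (2.2).

The $l$th factor of $t_J$ is at most $(\rho/\bar\rho)K^{1-l}<\frac12$. By the definition of $J_n$, it follows that $\sqrt n\,t_{J_n+1+i}\le2^{-i}$ for $i\ge0$. Summing the tail probabilities gives $\mathbb EN\le J_n+3$.

*Proof of I, lower bound.* We construct a measure on which every step satisfies (2.1), and then realize its weights by multiplicities. Let $L\ge2$ and $\kappa=K(1+1/L)$. Let $T$ be the symmetric tridiagonal $L\times L$ matrix with

$$T_{jj}=-\kappa^j,\qquad T_{j,j+1}=\tfrac12\rho\kappa^j.$$

By diagonal dominance its eigenvalues $\mu_i$ lie in $[-2\kappa^L,0)$. Let $\nu$ be the spectral measure of $e_1$, with weights $w_i$.

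The Lanczos matrices of $\nu$ are the leading blocks $T_m$ of $T$. The trailing $m\times m$ block of $T_{m+1}$ is $\kappa T_m$. Consequently

$$|\sigma_m|\ge\kappa^m,\qquad|\sigma_{m+1}|\ge\kappa|\sigma_m|,\qquad\|\pi_m\|_\nu\le\tfrac12\rho\kappa^m\|\pi_{m-1}\|_\nu. \tag{3.5}$$

For a monic polynomial $p$ of degree $L-1$, the number $e_L^Tp(T)e_1$ is the product of the entries $T_{j,j+1}$. For $p=\prod_{l\ne i}(x-\mu_l)$ its magnitude is also at most $\sqrt{w_i}\,(2\kappa^L)^{L-1}$. Thus

$$w_i\ge w:=(\rho/4)^{2(L-1)}\kappa^{-L(L-1)}.$$

Suppose that

$$n\ge125L^4/w. \tag{3.6}$$

Let $B$ have the eigenvalues $\mu_i$, with multiplicities $n_i$ that sum to $n$ and satisfy $|n_i-nw_i|\le1$. Scaling the starting vector changes nothing, so we may take it to be Gaussian with covariance $I/n$. Its spectral measure $\tilde\nu$ has weights $W_i/n$, where $W_i$ is chi-squared with $n_i$ degrees of freedom. We have $\mathbb E(W_i-nw_i)^2\le2n_i+1\le5nw_i$. Put $\eta=1/(5L)$. By Chebyshev's inequality and (3.6), with probability at least $1-1/L$,

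$$(1-\eta)\nu\le\tilde\nu\le(1+\eta)\nu.$$

Assume this, and let $\zeta=(1+\eta)/(1-\eta)$, so that $\zeta^2\le1+1/L$. All the atoms are negative, so (3.1) gives $\zeta^{-1}\le\tilde\sigma_m/\sigma_m\le\zeta$. By (3.5) and the minimal norm property,

$$|\tilde\sigma_{m+1}|\ge K|\tilde\sigma_m|,\qquad\tilde\delta_m\le\zeta^{1/2}\frac{\|\pi_m\|_\nu}{\|\pi_{m-1}\|_\nu}\le\tfrac12\zeta^{3/2}\rho|\tilde\sigma_m|<\rho|\tilde\sigma_m|.$$

So every step ends a call. The factorization after step $m<L$ fails, because $\lambda_1=\tilde\sigma_L\le-K|\tilde\sigma_m|$. Hence $N=L$ on this event, and $\mathbb EN\ge L-1$.

It remains to choose $L$. The right side of (3.6) is at most $C_1^L(\bar\rho/\rho)^{2L}K^{L(L-1)}$, where $C_1$ depends only on $K$. Choose an integer $s\ge1$ with $K^{2s}\ge C_1$, and let $L=J_n-s$. If $L\ge2$ then (3.6) holds, because $J_n(J_n-1)\ge L(L-1)+2sL$. If $L<2$ the bound $\mathbb EN\ge L-1$ is trivial. We may take $C=s+1$. □

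**4. Restarting with a random perturbation.** A perturbation ensures that the first call estimates $\lambda_1$ to within a factor of order $\sqrt n$. The later calls, however, need not gain more than a constant factor each.

*Proof of II.* Let $b$ be the normalized starting vector of the first call, and let $u$ be a unit eigenvector for $\lambda_1$. If $N>J$, then $|\lambda_1|$ is at least $K^J$ times the magnitude of the first returned Ritz value. Lemma 3.1 with one interval gives $|u^Tb|\le\rho/(K^J-1)$. By (3.4), applied to $\xi$, this has probability $O(\sqrt n\,K^{-J})$. Hence $\mathbb EN\le\frac12\log_Kn+O(1)$.

For the lower bound fix $\kappa>K$, let $L=\lfloor\log_\kappa(\sqrt n/\log n)\rfloor$, and take

$$B=\operatorname{diag}(-\kappa,\dots,-\kappa^L,0,\dots,0).$$

Then $\mathbb E\|B\xi\|^2=O((\log n)^{-2})$. With probability $1-o(1)$, each of the first $L$ random vectors therefore has $\|B\xi\|\le(\log n)^{-1/4}$. In particular its first $L$ entries are $o(1)$.

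On this event, a restart with $z=e_j$ has

$$\sigma_1=-\frac{1+o(1)}{1+\gamma^2}\,\kappa^j,\qquad\delta_1\le\frac{\|(B+\kappa^jI)(e_j+\gamma\xi)\|}{\|e_j+\gamma\xi\|}\le(\gamma+o(1))\kappa^j,$$

uniformly in $j\le L$. Since $1+\gamma^2<K<\kappa$, induction shows for large $n$ that call $j$ has $z=e_j$, ends at its first step, and produces a shift in $(\kappa^j,\kappa^{j+1})$. Thus $\mathbb EN\ge(\frac12-o(1))\log_\kappa n$. Let $\kappa$ decrease to $K$. □

**5. A matrix that defeats almost every ordering.** For $B=\operatorname{diag}(-\kappa,\dots,-\kappa^n)$ with $\kappa>K$, Strategy R visits $e_1,\dots,e_n$ in turn. This proves the first assertion of III. A random ordering reduces the expected number of calls on any diagonal matrix to at most $1+\frac12+\dots+\frac1n$, so the second assertion needs a different construction.

We will make the factorization break down at the same position for each shift that occurs. As the shift grows, the breakdown vector will pass close to each negative eigenvector in turn. The position is enforced by two very large positive eigenvalues. The first lemma shows that such an eigenvalue delays the Lanczos algorithm by at most one step.

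LEMMA 5.1. *Let $\nu_i'$ be measures on a fixed finite set, converging to a measure $\nu$ with at least $m$ atoms. Let $\sigma_m,\delta_m$ belong to $\nu$. Form $\nu_i$ by adding to $\nu_i'$ a mass $w_i\ge0$ at $M_i$, where $M_i\to+\infty$. Then along a subsequence, at one of the steps $m$ and $m+1$ for $\nu_i$, the smallest Ritz value tends to $\sigma_m$ and the residual has upper limit at most $\sqrt2\,\delta_m$.*

*Proof.* Let $H=\|\pi_m\|_\nu^2$. We may assume that $h_i=w_iM_i^{2m}$ tends to some $h\in[0,\infty]$.

Suppose $h\le H$. The moments of $\nu_i$ of order below $2m$ converge to those of $\nu$, so its monic orthogonal polynomial of degree $m$ converges to $\pi_m$. By (3.1) the squared residual tends to $(H+h)/\|\varphi_m\|_\nu^2\le2\delta_m^2$.

Suppose $h>H$. For large $i$, the measure $\nu_i$ has at least $m+1$ atoms. Let $p_i$ be its orthogonal polynomial of degree $m+1$, scaled to have a unit coefficient vector. We may assume $p_i\to p\ne0$. Orthogonality to $x^m$ gives

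$$w_iM_i^mp_i(M_i)=-\int x^mp_i\,d\nu_i'. \tag{5.1}$$

Hence $p_i(M_i)/M_i^m$ is bounded. The leading coefficient of $p_i$ is therefore $O(1/M_i)$, and $\deg p\le m$. Orthogonality to $(1-x/M_i)x^l$ for $l<m$ shows that $p$ is a multiple of $\pi_m$. Rescale so that $p=\pi_m$.

By (5.1), $w_ip_i(M_i)^2\to H^2/h\le H$, so $\|p_i\|_{\nu_i}^2$ has a limit at most $2H$. The zeros of $p_i$ are real and bounded below. Thus $m$ of them tend to the zeros of $\pi_m$, and the other tends to $+\infty$. The smallest zero tends to $\sigma_m$, and the denominator of the residual in (3.1) has lower limit at least $\|\varphi_m\|_\nu$. □

The second lemma provides the moving vector. The factorization will see the matrix $A$ below, while the Lanczos algorithm will see $-D$.

LEMMA 5.2. *Let $J\ge1$ and $0<\varepsilon\le\frac14$. There are positive numbers $\Lambda_0,\dots,\Lambda_J$ with $3K\Lambda_{j-1}\le\varepsilon\Lambda_j$, a positive definite $J\times J$ matrix $A$, and a vector $c$ with*

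$$cc^T\preceq D:=\operatorname{diag}(\Lambda_1,\dots,\Lambda_J),$$

*that have the following property. If $1\le j\le J$, $\Lambda_{j-1}\le\beta\le3K\Lambda_{j-1}$ and $I\preceq G\preceq(1+\varepsilon)I$, then $a=(A+\beta G)^{-1}c$ satisfies*

$$c^Ta>1,\qquad\|(D-\Lambda_jI)a\|\le5\varepsilon\Lambda_j\|a\|. \tag{5.2}$$

*Proof.* We use a parameter $Q\to\infty$. All estimates are uniform in $j$, $\beta$ and $G$. Put $d_0=1$, and for $0\le i\le J$ let

$$d_{i+1}=Q^{J+2-i}d_i,\qquad\Lambda_i=Qd_id_{i+1}.$$

Then $\Lambda_i/\Lambda_{i-1}=Q^{2J+5-2i}\to\infty$. Let $d=(d_1,\dots,d_J)^T$ and $\Sigma=\operatorname{diag}(d_1^2,\dots,d_J^2)$. Define the matrix $E$ by

$$(Ey)_i=y_i-(d_{i-1}/d_i)y_{i-1},\qquad y_0=0,$$

so that $E\to I$. Set $A=E^{-T}\Sigma E^{-1}$ and $c=2E^{-T}d$.

One computes $c_i=2(J+1-i)d_i$. Hence $c^TD^{-1}c\to0$, and $cc^T\preceq D$ for large $Q$. We also have $a=2Ey$, where

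$$(\Sigma+\beta G')y=d,\qquad G'=E^TGE,\qquad\|G'-I\|\le\varepsilon+o(1). \tag{5.3}$$

Since $\beta/d_j^2\to0$, the Cauchy–Schwarz inequality gives

$$c^Ta=4d^T(\Sigma+\beta G')^{-1}d\ge\frac{4d_j^2}{d_j^2+\beta G'_{jj}}\to4.$$

Let $y^\circ_i=d_i/(d_i^2+\beta)$, which solves (5.3) with $I$ in place of $G'$. Then $d_jy^\circ\to e_j$; for $i<j$ this uses $d_id_j/\beta\le1/Q$. Moreover

$$y-y^\circ=-\beta(\Sigma+\beta I)^{-1}(G'-I)y$$

has norm at most $(\varepsilon+o(1))\|y\|$. So the vector $v=d_jEy$, a multiple of $a$, satisfies $\|v-e_j\|\le2\varepsilon$ for large $Q$.

The entries $v_i$ with $i>j$ are much smaller. By (5.3), $d_iy_i=1+O(\beta/(d_id_j))$ for $i\ge j$. Thus for $i>j$,

$$v_i=\frac{d_j}{d_i}(d_iy_i-d_{i-1}y_{i-1})=O\!\left(\frac{\beta}{d_{i-1}d_i}\right),$$

and

$$\frac{\Lambda_i|v_i|}{\Lambda_j}=O\!\left(Q\,\frac{\Lambda_i/\Lambda_{i-1}}{\Lambda_j/\Lambda_{j-1}}\right)=O(1/Q).$$

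It follows that $\|(D-\Lambda_jI)v\|\le(2\varepsilon+o(1))\Lambda_j$. Since $\|v\|\ge\frac12$, (5.2) holds for large $Q$. □

*Proof of III.* Let $\tau=\rho/8$ and $\varepsilon=\tau^2/16$. Let $C_0$ be a large integer depending on $\varepsilon$, and let $J=\lfloor n/(3C_0)\rfloor$. Take $\Lambda_j,D,A,c$ from Lemma 5.2. Choose disjoint sets $X,Y,W$ of $C_0J$ variables each. Vectors on these sets are extended by zeros to $R^n$.

*(a) Three subspaces.* There is a matrix $U$, with $J$ orthonormal columns supported on $X$, such that any $4J$ of its rows form a submatrix of squared norm at most $\varepsilon/2$.

To see this, recall that the largest singular value of a standard Gaussian $p\times J$ matrix, $p\ge J$, exceeds $\sqrt p+\sqrt J+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the smallest falling below $\sqrt p-\sqrt J-t$ (Davidson and Szarek [2001, Theorem II.13]). Take such a matrix $Z$ with $p=C_0J$, and put $U=Z(Z^TZ)^{-1/2}$. Use $t=3\sqrt{J\log C_0}$ and a union bound over at most $C_0^{4J}$ sets of rows. With positive probability all the submatrices have norm at most

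$$\frac{3+3\sqrt{\log C_0}}{\sqrt{C_0}-1-3\sqrt{\log C_0}},$$

which is small enough for large $C_0$.

Next we use polynomials to create thresholds, as in Shamir [1979]. Attach distinct real points to the variables. Let $\mathcal C_Y$ consist of the vectors of values on $Y$ of polynomials of degree below $2J$. Define $\mathcal C_W$ on $W$ likewise, with degree below $J$. Put

$$\mathcal C=R^X\oplus\mathcal C_Y\oplus\mathcal C_W,$$

and let $\Pi$ be the orthogonal projector on $\mathcal C^\perp$.

Let $V$ have $J+1$ orthonormal columns. The first lies in $\mathcal C_Y$ and is orthogonal to the polynomials of degree below $2J-1$. The others span $\mathcal C_W$.

*(b) The matrix.* Since $cc^T\preceq A+D$, there is a $(J+1)\times J$ matrix $F$ with first row $c^T$ and $F^TF=A+D$. For large $M$ and $M'$, define

$$P=\exp\!\big(M^{-1/2}(UF^TV^T-VFU^T)\big),$$

$$B_0=P(MVV^T-UDU^T)P^T,\qquad B=\Lambda_0I+B_0+M'\Pi.$$

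The matrix $P$ is orthogonal and preserves $\mathcal C$. So the negative eigenvalues of $B$ are $\Lambda_0-\Lambda_i$ for $1\le i\le J$, and the others are $\Lambda_0$, $\Lambda_0+M$ and $\Lambda_0+M'$. We will choose $M$ first and then $M'$.

*(c) The orderings.* In a given ordering, let $k$ be the position of the variable of $Y$ that has exactly $2J-1$ variables of $Y$ after it. Call the ordering *typical* if at most $4J$ variables of $X$, and at least $J$ variables of $W$, come after position $k$.

If the first requirement fails, fewer than $2J$ of the last $6J$ variables of $X\cup Y$ are in $Y$. If the second fails, at least $2J$ of the last $3J$ variables of $Y\cup W$ are in $Y$. In a sample of size $s$ without replacement, a one-sided deviation $t$ from the mean count has probability at most $e^{-2t^2/s}$ (Hoeffding [1963]). So at most a fraction $2e^{-J/6}$ of the orderings are not typical.

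Fix a typical ordering, and let $S$ be the set of variables of $X$ before position $k$. Counting zeros of polynomials shows that the vectors of $\mathcal C$ supported on the first $k-1$ variables form $R^S$. Those supported on the first $k$ form $R^S\oplus\operatorname{span}(y)$, where $y\in\mathcal C_Y$ vanishes at exactly the last $2J-1$ variables of $Y$. Thus $y$ is nonzero in position $k$. Its polynomial has degree exactly $2J-1$, so we may scale it to have $V^Ty=e_1$.

Let $U_S$ consist of the rows of $U$ in $S$. By (a), the matrix $G=(U_S^TU_S)^{-1}$ satisfies $I\preceq G\preceq(1+\varepsilon)I$.

*(d) The breakdown vector.* Suppose that for some $j\in\{1,\dots,J\}$,

$$\beta:=\alpha+\Lambda_0\in[\Lambda_{j-1},3K\Lambda_{j-1}]. \tag{5.4}$$

We have $\sqrt M\,V^TP^T=\sqrt M\,V^T+FU^T+O(M^{-1/2})$. Consider the quadratic form of $B+\alpha I$ on the vectors $x+tM^{-1/2}y$ with $x\in R^S$. It does not depend on $M'$. As $M\to\infty$ it converges, as a form in $(x,t)$, to

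$$\|te_1+Fa\|^2-a^TDa+\beta\|x\|^2=a^TAa+2t\,c^Ta+t^2+\beta\|x\|^2,\qquad a=U^Tx.$$

This is positive definite when $t=0$. For given $a$, the least value of $\|x\|^2$ is $a^TGa$. So when $t=-1$ the minimizer has

$$a=(A+\beta G)^{-1}c,\qquad\|x\|^2=a^TGa\le(1+\varepsilon)\|a\|^2, \tag{5.5}$$

and the minimum is $1-c^Ta<0$.

For large $M$, therefore, the form is positive definite on $R^S$ and has a negative minimum on $t=-1$. Its minimizer $z_M\in\mathcal C$ tends to the vector $x$ of (5.5).

Now fix such an $M$ and let $M'\to\infty$. The term $M'\Pi$ is a quadratic penalty for leaving $\mathcal C$. Hence the leading block of order $k-1$ becomes positive definite, the factorization breaks down at position $k$, and the suitably scaled breakdown vector tends to $z_M$. These statements are uniform over (5.4), since there are finitely many orderings and $\beta$ lies in a compact set.

*(e) The Lanczos run.* Remove the atom at $\Lambda_0+M$ from the spectral measure of $z_M$. As $M\to\infty$, the remainder tends to a measure $\nu$ with mass $a_i^2$ at $\Lambda_0-\Lambda_i$ and mass $\|x\|^2-\|a\|^2$ at $\Lambda_0$. By (5.2) and (5.5),

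$$\left(\frac{\int(\lambda+\Lambda_j)^2\,d\nu(\lambda)}{\int d\nu}\right)^{1/2}\le\Lambda_0+(5\varepsilon+\sqrt\varepsilon)\Lambda_j\le\tau\Lambda_j.$$

So the first step for $\nu$ has $|\sigma_1+\Lambda_j|\le\tau\Lambda_j$ and $\delta_1\le\tau\Lambda_j$.

By Lemma 5.1, for large $M$ the run from $z_M$ has a step at which both quantities are below $\frac32\tau\Lambda_j$. One $M$ serves for all typical orderings and all $j,\beta$ in (5.4). Otherwise there would be a sequence of exceptions with $M\to\infty$, a fixed ordering, a fixed $j$ and convergent $\beta$, contrary to the lemma.

Fix this $M$, and apply the same argument to the atom at $\Lambda_0+M'$. For one large $M'$, the run from each actual breakdown vector has a step $m$ with

$$|\sigma_m+\Lambda_j|<2\tau\Lambda_j,\qquad\delta_m<3\tau\Lambda_j.$$

Since $\tau=\rho/8$ and $\alpha\le\varepsilon\Lambda_j$, this step satisfies (2.1). The call ends there or earlier, so it returns a value $\sigma$ with $|\sigma|<2\Lambda_j$.

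*(f) Counting the calls.* We show by induction that (5.4) holds with index $j$ at the $j$th attempted factorization. It holds for $j=1$, where $\alpha=0$.

If it holds for $j$, that factorization fails, and call $j$ returns $\sigma$ with $|\sigma|<2\Lambda_j$. The first $j$ residual intervals are disjoint, move to the left, and each contain a negative eigenvalue. Hence $(1+\rho)|\sigma|>\Lambda_j-\Lambda_0$. The next value of $\beta$ is $K|\sigma|+\Lambda_0$, and it therefore lies in $[\Lambda_j,3K\Lambda_j]$.

Thus $N\ge J$ whenever all the orderings used are typical. Together with (c), this proves III. □

**6. Use in the indefinite dogleg algorithm.** When Algorithm 2.1 stops, we have $\alpha=K|\sigma_m|>-\lambda_1$ and $q^TBq=\sigma_m\ge\lambda_1$. So (1.1) holds under every strategy. These are the requirements on the shift and the direction in Lemma 4.3 of Shultz, Schnabel and Byrd [1985], with $c_3=K$ and $c_4=1/K$. Replacing Strategy R by Strategy C therefore leaves their convergence theory intact. Strategy C uses only the success or failure of each factorization, so any fill-reducing ordering may be used.

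They take $\rho=0.1$ and suggest values of $\bar\rho$ up to 1. For $\rho=0.1$ and $\bar\rho=1$, (2.2) gives

$$\Pr(N>3)\le4.4\cdot10^{-5}\sqrt n,\qquad\Pr(N>4)\le3.2\cdot10^{-7}\sqrt n.$$

The constants in part I do not depend on $\rho$, so that part also describes the effect of tightening the test. With $\rho$ of order $n^{-1/2}$ the expected number of calls is bounded, as the single-step residual bound already implies. Part I gives the count, up to an additive constant, for every tolerance between this one and a single digit.

These results count factorizations rather than Lanczos steps. Strategy C takes at most $n$ Lanczos steps in total, but on a particular matrix it may take more than Strategy R. The matrix of §5 has an enormous range of eigenvalues. It shows that reordering cannot give a sublinear bound independent of conditioning, and is not offered as typical of practice. We have not analyzed the effect of rounding errors.
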